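\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}:\ }

\begin{document}

\title{A short proof of the asymptotics for penalized additive $B$-spline regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained derivation of the asymptotic bias, variance and normality that Yoshida and Naito stated for the backfitted penalized spline estimator in the bivariate additive model. Backfitting conserves the sample mean of the second component, so its limit solves one positive definite linear system. The matrix of this system is a band matrix plus a matrix with uniformly small entries, and a single identity compares its inverse with that of the band part. Neither an expansion of the iterates nor any univariate asymptotic result is needed. The proof works under weaker conditions on the regression functions and the smoothing parameters, and it avoids an invalid step of the original argument.
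\end{abstract}

{\it key words:} Additive model; Asymptotic normality; Backfitting algorithm; Band matrix; Penalized spline.

\section{Introduction}

In additive regression, a response is explained by a sum of univariate functions,
$$
y_i=f_1(x_{i1})+\cdots+f_D(x_{iD})+\varepsilon_i,\qquad i=1,\ldots,n.
$$
We study the case $D=2$, with each function fitted by the penalized $B$-splines of Eilers and Marx (1996). The fit is commonly computed by backfitting. Buja et al.\ (1989) analyzed this algorithm as a Gauss--Seidel iteration and described how its limit can depend on the initial value.

For kernel smoothers, Opsomer and Ruppert (1997) found the bias and variance of the bivariate backfitting estimator, and Wand (1999) proved a central limit theorem. Mammen et al.\ (1999) developed the corresponding theory for smooth backfitting. For unpenalized splines, Stone (1985) obtained rates of convergence in the additive model, while Zhou et al.\ (1998) and Huang (2003) established local asymptotics. Wang and Yang (2007), Wahl (2014) and Gregory et al.\ (2016) showed that certain two-step estimators of one component behave as if the other components were known.

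For penalized splines, the univariate bias and variance are due to Claeskens et al.\ (2009). Yoshida and Naito (2011), hereafter YN, stated the bias, variance and joint normality of the bivariate backfitting estimator as their Theorems 1 and 2. They expand the estimator in an infinite series of products of smoother matrices, bound the series through six lemmas and two propositions, and apply the theorem of Claeskens et al.\ to its first term. Yoshida and Naito (2012) treated a ridge corrected estimator in generalized additive models, referring to their bivariate work for the proof of normality; see also Yoshida (2014). Our numbering and comments refer to the arXiv version of YN. We have not examined the journal version.

Our purpose is to prove Theorems 1 and 2 of YN directly. We write the limit of the algorithm as the solution of one linear system, and read the bias, the variance and the Lyapunov condition from the inverse of its matrix. Besides elementary facts on $B$-splines, only Bernstein's inequality and the central limit theorem are quoted.

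Several ingredients are borrowed. Bounding the inverse of a band matrix by polynomial approximation is the method of Demko et al.\ (1984). Passing from an $L_2$ bound to a uniform bound through a bounded cross density is familiar from Mammen et al.\ (1999), and Lemma \ref{inverse} below combines a matrix form of this idea with that method. The lower bound for the additive Gram matrix follows Stone (1985). Writing a centering constraint as a rank one penalty is a known computational device (Wood (2020)), and deducing normality from uniformly small weights is the argument of Huang (2003). Our contribution is the short proof assembled from them.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 compares the two proofs and comments on $D\geq3$. The Appendix contains the proofs.

\section{Model setting}

\subsection{Bivariate additive spline model}

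We observe
$$
y_i=f_1(x_{i1})+f_2(x_{i2})+\varepsilon_i,\qquad i=1,\ldots,n,
$$
where the $(x_{i1},x_{i2})$ are independent copies of a pair $(U_1,U_2)$ with density $q$ on $(0,1)^2$ and marginal densities $q_1,q_2$, and $E[f_j(U_j)]=0$. Given the covariates, the errors are independent, with mean zero and variances $\sigma_i^2=\sigma^2(x_{i1},x_{i2})$. Moments of errors, responses and estimators are always conditional on the covariates. The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change between occurrences.

Fix integers $p\geq0$ and $m\geq1$, and write $K=K_n$ and $N=K+p$. Let $\vec B(x)=(B_{-p+1}(x),\ldots,B_K(x))'$ collect the $B$-splines of degree $p$ with knots $k/K$, $k\in\mathbb Z$. The function $B_k$ vanishes outside $[(k-1)/K,(k+p)/K]$, and on $(0,1)$
\begin{equation}\label{spline}
B_k\geq0,\qquad \sum_kB_k=1,\qquad K\int_0^1\{\vec B(x)'\vec b\}^2dx\geq c\,\vec b'\vec b\quad(\vec b\in\mathbb R^N);
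\end{equation}
see de Boor (2001). The last inequality follows by summing over the knot intervals, since on each of them the $p+1$ active $B$-splines are a rescaled copy of one fixed polynomial basis.

Let $X_j$ be the $n\times N$ matrix with rows $\vec B(x_{ij})'$, and let $Q_m=\Delta_m'\Delta_m$, where $\Delta_m$ takes $m$th differences. With $\vec y=(y_1,\ldots,y_n)'$, $Z=[X_1\ X_2]$ and $\vec b=(\vec b_1',\vec b_2')'$, the penalized least squares criterion is
$$
L(\vec b)=(\vec y-Z\vec b)'(\vec y-Z\vec b)+\sum_{j=1}^2\lambda_{jn}\vec b_j'Q_m\vec b_j .
$$
The following conditions are in force throughout.
\begin{enumerate}
\item[(A1)] The functions $q$ and $\sigma^2$ are bounded, and $q_1$, $q_2$ and $\sigma^2$ are bounded away from zero.
\item[(A2)] $V[g_1(U_1)+g_2(U_2)]\geq c\{V[g_1(U_1)]+V[g_2(U_2)]\}$ for all square integrable $g_1,g_2$.
\item[(A3)] $K\to\infty$, $K=O(n^\gamma)$ for some $\gamma<1/2$, and $0\leq\lambda_{jn}=o(n/K)$.
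\end{enumerate}
Condition (A3) covers the setting of YN. The bounds in (A1) are tacit there: the proofs take maxima of $q$ and $\sigma^2$, use that the inverse Gram matrices have order $K$, and divide by a variance of exact order $K/n$.

Condition (A2) makes precise the identifiability that the model presupposes. It holds whenever $q$ is bounded away from zero, because then $q\geq cq_1q_2$. In general, (A1) makes the kernel $q/(q_1q_2)$ bounded, so its integral operator is compact and the maximal correlation of $U_1$ and $U_2$ is attained. Hence (A2) fails only if $g_1(U_1)+g_2(U_2)=0$ for some nonzero centered $g_1,g_2$.

\subsection{Backfitting algorithm}

Put $\Lambda_j=X_j'X_j+\lambda_{jn}Q_m$. Starting from $\vec b_2^{(0)}$, backfitting computes
\begin{equation}\label{bf}
\vec b_1^{(\ell)}=\Lambda_1^{-1}X_1'(\vec y-X_2\vec b_2^{(\ell-1)}),\qquad
\vec b_2^{(\ell)}=\Lambda_2^{-1}X_2'(\vec y-X_1\vec b_1^{(\ell)}).
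\end{equation}
As in the proofs of YN, the estimator is $\hat f_j(x)=\vec B(x)'\hat{\vec b}_j$, where $\hat{\vec b}$ is the limit obtained from $\vec b_2^{(0)}=\vec0$. We show that this limit exists with probability tending to one; otherwise $\hat{\vec b}$ may be defined arbitrarily. All other initial values are treated in Proposition \ref{limit} and Corollary \ref{center}.

\section{Asymptotic theory}

Define
$$
G_j=E[\vec B(U_j)\vec B(U_j)'],\qquad \Sigma_j=E[\sigma^2(U_1,U_2)\vec B(U_j)\vec B(U_j)'],
$$
and let $\vec B(\cdot)'\vec b_j^*$ be a best uniform spline approximation to $f_j$. We scale the following block diagonal matrices so that they stay bounded:
\begin{align*}
G&=K\diag(G_1,G_2),&\Sigma&=K\diag(\Sigma_1,\Sigma_2),\\
\Lambda&=\frac Kn\diag(\Lambda_1,\Lambda_2),&P_\lambda&=\frac Kn\diag(\lambda_{1n}Q_m,\lambda_{2n}Q_m).
\end{align*}
Let $\vec1$ denote a vector of ones and put $\vec v=(\vec0',n^{-1}\vec1'X_2)'$, so that $\vec v'\vec b$ is the sample mean of the second fitted component. The central object is
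$$
A=\frac KnZ'Z+P_\lambda+K\vec v\vec v'.
$$

For a vector or matrix $F$, let $|F|_\infty$ be its largest absolute entry. For a square matrix $M$, let $\|M\|$ be the largest of its absolute row sums and absolute column sums. This norm is submultiplicative, bounds the eigenvalues, and satisfies
\begin{equation}\label{rule}
|MF|_\infty\leq\|M\|\,|F|_\infty,\qquad |FM|_\infty\leq\|M\|\,|F|_\infty .
\end{equation}
We write $M_1\approx M_2$ if $|M_1-M_2|_\infty=O(K^{-1})$. By (\ref{rule}), this relation survives multiplication on either side by a matrix of bounded norm.

\subsection{Asymptotic distribution of the penalized spline estimator}

The first proposition removes the iteration from the problem. It holds for each fixed sample.

\begin{proposition}\label{limit}
Suppose that $A$ and $\Lambda$ are positive definite, and let $\alpha=n^{-1}\vec1'X_2\vec b_2^{(0)}$. Then $\vec b_1^{(\ell)}\to\hat{\vec b}_1-\alpha\vec1$ and $\vec b_2^{(\ell)}\to\hat{\vec b}_2+\alpha\vec1$ as $\ell\to\infty$, where
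\begin{equation}\label{closed}
\hat{\vec b}=\frac KnA^{-1}Z'\vec y .
\end{equation}
\end{proposition}

The second says that $A^{-1}$ is bounded and, entry by entry, nearly block diagonal.

\begin{proposition}\label{key}
There are events $\Omega_n$, determined by the covariates and with probability tending to one, on which $A$ and $\Lambda$ are positive definite and, uniformly,
$$
\|A^{-1}\|+\|\Lambda^{-1}\|+\|G^{-1}\|=O(1),\qquad A^{-1}\approx\Lambda^{-1}.
$$
\end{proposition}

Inserting these bounds into (\ref{closed}) gives the two main theorems.

\begin{theorem}\label{mv}
Let $f_1$ and $f_2$ be Lipschitz on $[0,1]$, and fix $(x_1,x_2)\in(0,1)^2$. As $n\to\infty$,
\begin{align*}
E[\hat f_j(x_j)]&=f_j(x_j)+b_{j,\lambda}(x_j)+O_P(K^{-1}),\\
\mathcal V_n\equiv V\begin{bmatrix}\hat f_1(x_1)\\ \hat f_2(x_2)\end{bmatrix}
&=\begin{bmatrix}V_1(x_1)(1+o_P(1))&O_P(n^{-1})\\ O_P(n^{-1})&V_2(x_2)(1+o_P(1))\end{bmatrix},
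\end{align*}
where
$$
b_{j,\lambda}(x)=-\frac{\lambda_{jn}}n\vec B(x)'G_j^{-1}Q_m\vec b_j^*,\qquad
V_j(x)=\frac1n\vec B(x)'G_j^{-1}\Sigma_jG_j^{-1}\vec B(x).
$$
Moreover, $b_{j,\lambda}(x_j)=O(\lambda_{jn}/n)=o(K^{-1})$ and $cK/n\leq V_j(x_j)\leq CK/n$.
\end{theorem}

\begin{theorem}\label{clt}
In the setting of Theorem \ref{mv}, let $n/K^3\to0$, and suppose that for some $\delta>0$ we have $E[|\varepsilon_i|^{2+\delta}]\leq C$ for all $i$. Then
$$
\mathcal V_n^{-1/2}\begin{bmatrix}\hat f_1(x_1)-f_1(x_1)\\ \hat f_2(x_2)-f_2(x_2)\end{bmatrix}
\xrightarrow{D}N_2(\vec0,I_2).
$$
\end{theorem}

These statements contain Theorems 1 and 2 of YN. There $f_j\in C^{p+1}$ is assumed, and the bias has the further remainder $o_P(\lambda_{jn}K/n)$. For normality, YN take $K$ of order $n^\gamma$ with $1/3<\gamma<1/2$, which gives $n/K^3\to0$. They also require $\lambda_{jn}=o((n/K)^{1/2})$, and their proof uses $\delta>2\gamma/(1-\gamma)$. Neither restriction is needed here. In particular, the interval $\hat f_j(x_j)\pm z\{V[\hat f_j(x_j)]\}^{1/2}$, with $z$ a normal quantile, has asymptotically its nominal coverage.

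YN also assert that the initial value has no asymptotic effect. Proposition \ref{limit} shows that this needs a qualification, since $\vec b_2^{(0)}=\vec1$ shifts the two estimators by $-1$ and $+1$ for every $n$. The usual centering removes the shift.

\begin{corollary}\label{center}
Run (\ref{bf}) from any initial value, and subtract from each limiting component its sample mean. On $\Omega_n$ the result is $(\hat f_1-\bar y,\hat f_2)$, where $\bar y=n^{-1}\vec1'\vec y$. Theorems \ref{mv} and \ref{clt} hold for this pair as well.
\end{corollary}

\subsection{Minimizer of $L(\vec b)$}

As a sum of squares of affine functions, $L$ is convex. Every limit of (\ref{bf}) is a stationary point and therefore a minimizer. The Hessian $(2n/K)(A-K\vec v\vec v')$ always annihilates $(-\vec1',\vec1')'$, so it is never positive definite, contrary to Theorem 3 of YN. On $\Omega_n$, however, it differs from an invertible matrix by a matrix of rank one, so this vector spans its kernel. The minimizers of $L$ are then exactly the limits listed in Proposition \ref{limit}, and they all give the same predictor $\hat f_1(x_1)+\hat f_2(x_2)$.

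\section{Discussion}

The proof in YN aims to show that the first backfitting sweep dominates the later ones. For this purpose $X_1'X_2$ is treated as a band matrix. It is not one: under a uniform design, each of its entries has positive expectation. Indeed, the smoothers $S_j=X_j\Lambda_j^{-1}X_j'$ satisfy $(S_1S_2)^\ell\vec1=\vec1$, which contradicts the decay claimed in their Lemma 5. Also, the first update estimates $f_1(x)+E[f_2(U_2)\mid U_1=x]$, which in general differs from $f_1(x)$.

The theorems are nevertheless true, and no comparison between sweeps is required. What matters is that the entries of $(K/n)X_1'X_2$ are $O(K^{-1})$. This block is not small in norm, but its contribution to each entry of $A^{-1}$ is again $O(K^{-1})$. The variance at a point is a weighted average of entries of $V[\hat{\vec b}]$, so to first order it has the univariate form.

YN relied on a formula for the iterates that is available only for $D=2$. The present argument extends to any fixed $D$, with $q$ bounded above and away from zero, after three changes. First, the residuals sum to zero after each update, so from the zero initial value the components $2,\ldots,D$ keep sample mean zero. Accordingly $A$ receives one rank one term for each of them. Second, the quadratic form in the means in (\ref{lower}) becomes $(\mu_1+\cdots+\mu_D)^2+\mu_2^2+\cdots+\mu_D^2$, which is again positive definite. Third, the last step for Proposition \ref{limit} is replaced by the classical convergence of block Gauss--Seidel iteration for symmetric positive definite systems. The remaining estimates are unchanged, as each block of $Z'Z$ involves at most two covariates.

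We have kept the bias remainder $O_P(K^{-1})$ of YN, and have not sought its exact order for smoother $f_j$.

\section*{Appendix}

Let $\vec z_i'$ be the $i$th row of $Z$, put $W=(K/n)\sum_i\sigma_i^2\vec z_i\vec z_i'$, and let $W_{\rm d}$ be $W$ with its two off-diagonal $N\times N$ blocks set to zero. We use one lemma on matrices and one on the design.

\begin{lemma}\label{inverse}
Let $A$ and $\Lambda$ be any symmetric $d\times d$ matrices with all eigenvalues at least $c$. Suppose that $\|\Lambda\|\leq C$, that the $(k,l)$ entry of $\Lambda$ vanishes for $|k-l|>h$, and that $|A-\Lambda|_\infty\leq C/d$. Then $\|\Lambda^{-1}\|$, $\|A^{-1}\|$ and $d\,|A^{-1}-\Lambda^{-1}|_\infty$ are bounded in terms of $c$, $C$ and $h$ only.
\end{lemma}

\pf{Lemma \ref{inverse}}
The eigenvalues of $T=I-\Lambda/C$ lie in $[0,\rho]$, where $\rho=1-c/C<1$. Each row of the symmetric matrix $T^t$ has Euclidean length at most $\rho^t$ and at most $2ht+1$ nonzero entries. By the Cauchy--Schwarz inequality,
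$$
\|\Lambda^{-1}\|=\frac1C\Big\|\sum_{t\geq0}T^t\Big\|\leq\frac1C\sum_{t\geq0}\sqrt{2ht+1}\,\rho^t<\infty .
$$
Put $F=A-\Lambda$. Expanding $\Lambda A^{-1}\Lambda=(A-F)A^{-1}(A-F)$ gives
$$
A^{-1}-\Lambda^{-1}=\Lambda^{-1}(FA^{-1}F-F)\Lambda^{-1}.
$$
The columns of $F$ have length at most $C/\sqrt d$, so $|FA^{-1}F|_\infty\leq C^2/(cd)$. Now (\ref{rule}) bounds $d\,|A^{-1}-\Lambda^{-1}|_\infty$, and $\|A^{-1}\|\leq\|\Lambda^{-1}\|+d\,|A^{-1}-\Lambda^{-1}|_\infty$. $\Box$

\begin{lemma}\label{design}
There are events $\Omega_n$, determined by the covariates and with probability tending to one, on which the following hold uniformly.
\begin{enumerate}
\item[(a)] $\|\Lambda-G\|+\|W_{\rm d}-\Sigma\|=o(1)$ and $\|G\|+\|\Sigma\|+\|W\|=O(1)$.
\item[(b)] $A\approx\Lambda$, $W\approx W_{\rm d}$ and $|n^{-1}Z'\vec1|_\infty=O(K^{-1})$.
\item[(c)] The eigenvalues of $G$, $\Sigma$, $\Lambda$ and $A$ are at least $c$.
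\end{enumerate}
\end{lemma}

\pf{Lemma \ref{design}}
Each entry of $n^{-1}Z'Z$, $K^{-1}W$ and $n^{-1}Z'\vec1$ is an average $\bar\phi$ of $n$ independent copies of a variable $\phi\in[0,C]$. Since $q$ is bounded and each $B_k$ is supported on an interval of length $(p+1)/K$, we have $E[\phi]\leq Ca$, where $a=K^{-2}$ for the off-diagonal blocks and $a=K^{-1}$ for all other entries. Thus $V[\phi]\leq C^2a$, and Bernstein's inequality with $t=a/\log n$ gives
$$
\Pr(|\bar\phi-E[\phi]|>t)\leq2\exp\Big\{-\frac{nt^2}{2V[\phi]+2Ct/3}\Big\}
\leq2\exp\Big\{-\frac{c\,n^{1-2\gamma}}{(\log n)^2}\Big\}.
$$
Let $\Omega_n$ be the event that $|\bar\phi-E[\phi]|\leq a/\log n$ for all these $O(K^2)$ entries. Then $\Pr(\Omega_n)\to1$.

On $\Omega_n$, the diagonal blocks of $(K/n)Z'Z$ and $W$ have entries $O(1)$, within $o(1)$ of those of $G$ and $\Sigma$. All these blocks vanish outside the band $|k-l|\leq p$. The off-diagonal blocks and the vector $n^{-1}Z'\vec1$, hence also $\vec v$, have entries $O(K^{-1})$, within $o(K^{-1})$ of their means. Also $\|P_\lambda\|\leq4^m\max_j\lambda_{jn}K/n=o(1)$. This proves (a) and (b), and shows that $\|A-A_0\|=o(1)$ for
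$$
A_0=KE[\vec z_1\vec z_1']+KE[\vec v]E[\vec v]',
$$
where the expectations are over the covariates.

For $G$ and $\Sigma$, (c) follows from (\ref{spline}) and (A1). Given $\vec b$, put $s_j=\vec B(U_j)'\vec b_j$ and $\mu_j=E[s_j]$. By (A2) and the inequality $(\mu_1+\mu_2)^2+\mu_2^2\geq(\mu_1^2+\mu_2^2)/3$,
\begin{equation}\label{lower}
\begin{split}
\vec b'A_0\vec b&=K\{V[s_1+s_2]+(\mu_1+\mu_2)^2+\mu_2^2\}\\
&\geq cK\{E[s_1^2]+E[s_2^2]\}=c\,\vec b'G\vec b .
\end{split}
\end{equation}
As $\|\Lambda-G\|$ and $\|A-A_0\|$ are $o(1)$, (c) holds for $\Lambda$ and $A$ when $n$ is large. For the finitely many other $n$, take $\Omega_n$ empty. $\Box$

\pf{Proposition \ref{limit}}
From $X_j\vec1=\vec1$ and $Q_m\vec1=\vec0$ we get $\Lambda_j^{-1}X_j'\vec1=\vec1$. So adding a multiple of $\vec1$ to $\vec b_2^{(0)}$ subtracts it from every $\vec b_1^{(\ell)}$ and adds it to every $\vec b_2^{(\ell)}$, and we may assume $\alpha=0$. The same identity gives $\vec1'X_j\Lambda_j^{-1}X_j'=\vec1'$, whence
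\begin{equation}\label{conserve}
\vec1'X_2\vec b_2^{(\ell)}=\vec1'(\vec y-X_1\vec b_1^{(\ell)})=\vec1'X_2\vec b_2^{(\ell-1)}=\cdots=0 .
\end{equation}
The term $K\vec v\vec v'$, which enters only the block $A_{22}$ of $A$, therefore vanishes on the iterates. With $\hat{\vec b}$ given by (\ref{closed}) and $\vec e_j^{(\ell)}=\vec b_j^{(\ell)}-\hat{\vec b}_j$, the updates (\ref{bf}) become
$$
A_{11}\vec e_1^{(\ell)}+A_{12}\vec e_2^{(\ell-1)}=\vec0,\qquad
A_{21}\vec e_1^{(\ell)}+A_{22}\vec e_2^{(\ell)}=\vec0 .
$$
Thus $\vec e_2^{(\ell)}=A_{22}^{-1}M\vec e_2^{(\ell-1)}$ with $M=A_{21}A_{11}^{-1}A_{12}$. The matrix $M$ is nonnegative definite and the Schur complement $A_{22}-M$ is positive definite. Hence the eigenvalues of $A_{22}^{-1}M$ lie in $[0,1)$, and both errors tend to zero. $\Box$

\pf{Proposition \ref{key}}
By Lemma \ref{design}, Lemma \ref{inverse} applies on $\Omega_n$ to the pairs $(A,\Lambda)$ and $(G,G)$, with $d=2N$ and $h=\max(p,m)$. $\Box$

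\medskip
From here on we work on $\Omega_n$. By (\ref{spline}), $\vec B(x)$ is a probability vector with at most $p+1$ nonzero entries, so
\begin{equation}\label{eval}
\begin{gathered}
|\vec B(x)'\vec u|\leq|\vec u|_\infty,\qquad |\vec B(x)'M\vec B(\tilde x)|\leq|M|_\infty,\\
(p+1)^{-1}\leq\vec B(x)'\vec B(x)\leq1 .
\end{gathered}
\end{equation}

\pf{Theorem \ref{mv}}
We begin with the variance. By (\ref{closed}), Proposition \ref{key} and Lemma \ref{design},
$$
\frac nKV[\hat{\vec b}]=A^{-1}WA^{-1}\approx\Lambda^{-1}W_{\rm d}\Lambda^{-1}.
$$
The right side is block diagonal, so (\ref{eval}) shows that the covariance of $\hat f_1(x_1)$ and $\hat f_2(x_2)$ is $O(n^{-1})$. Since $\Lambda^{-1}-G^{-1}=\Lambda^{-1}(G-\Lambda)G^{-1}$, Lemma \ref{design}(a) shows that the right side differs from $G^{-1}\Sigma G^{-1}$ by $o(1)$ in norm. Hence $V[\hat f_j(x_j)]=V_j(x_j)+o(K/n)$. The eigenvalues of $G$ and $\Sigma$ lie in $[c,C]$, so $V_j(x_j)$ has exact order $K/n$ by (\ref{eval}). This proves the formula for $\mathcal V_n$.

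For the bias, let $\vec\beta_j$ have entries $f_j(\max(k,0)/K)$, $k=-p+1,\ldots,K$. The point $\max(k,0)/K$ lies in the support of $B_k$, so (\ref{spline}) and the Lipschitz condition give
\begin{equation}\label{approx}
\sup_x|f_j(x)-\vec B(x)'\vec\beta_j|=O(K^{-1}),\qquad |Q_m\vec\beta_j|_\infty=O(K^{-1}).
\end{equation}
With $\vec\beta=(\vec\beta_1',\vec\beta_2')'$, equation (\ref{closed}) yields
$$
A(E[\hat{\vec b}]-\vec\beta)=\frac KnZ'(E[\vec y]-Z\vec\beta)-P_\lambda\vec\beta-K\vec v(\vec v'\vec\beta).
$$
The matrix $(K/n)Z'$ is nonnegative, with bounded row sums by Lemma \ref{design}(b). So by (\ref{approx}) the first two terms have entries $O(K^{-1})$. In the third, $|K\vec v|_\infty=O(1)$ and
$$
\vec v'\vec\beta=\frac1n\sum_{i=1}^nf_2(x_{i2})+O(K^{-1})=O_P(n^{-1/2})+O(K^{-1})=O_P(K^{-1}),
$$
because $E[f_2(U_2)]=0$. As $\|A^{-1}\|=O(1)$, we obtain $|E[\hat{\vec b}]-\vec\beta|_\infty=O_P(K^{-1})$, and therefore
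\begin{equation}\label{bias}
E[\hat f_j(x_j)]-f_j(x_j)=O_P(K^{-1}).
\end{equation}

It remains to see that $b_{j,\lambda}$ is absorbed by this remainder. By (\ref{approx}) and the optimality of $\vec b_j^*$, the spline $s=\vec B'(\vec b_j^*-\vec\beta_j)$ is uniformly $O(K^{-1})$. So the vector $KG_j(\vec b_j^*-\vec\beta_j)=K\int_0^1\vec B\,s\,q_j\,dx$ has entries $O(K^{-1})$. Since $\|G^{-1}\|=O(1)$, the same holds for $\vec b_j^*-\vec\beta_j$, and by (\ref{approx}) for $Q_m\vec b_j^*$. Thus
$$
|b_{j,\lambda}(x_j)|\leq\frac{\lambda_{jn}}n\|G_j^{-1}\|\,|Q_m\vec b_j^*|_\infty=O(\lambda_{jn}/n).\quad\Box
$$

\pf{Theorem \ref{clt}}
By (\ref{closed}) and (\ref{eval}), $\hat f_j(x_j)-E[\hat f_j(x_j)]=\sum_iw_{ij}\varepsilon_i$, where the weights depend only on the covariates and
$$
|w_{ij}|\leq\frac Kn|A^{-1}\vec z_i|_\infty\leq\frac Kn\|A^{-1}\|=O(K/n).
$$
The preceding proof shows that the eigenvalues of $\mathcal V_n$ are at least $cK/n$ on $\Omega_n$ for large $n$. Fix a unit vector $\vec a\in\mathbb R^2$ and put $u_i=\vec a'\mathcal V_n^{-1/2}(w_{i1},w_{i2})'$. Then $\sum_iu_i^2\sigma_i^2=1$ and $\max_i|u_i|=O((K/n)^{1/2})$. Since $\sigma_i^2\geq c$,
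$$
\sum_{i=1}^nE[|u_i\varepsilon_i|^{2+\delta}]\leq C\max_i|u_i|^\delta\sum_{i=1}^nu_i^2\sigma_i^2=O((K/n)^{\delta/2})\to0 .
$$
By Lyapunov's theorem, the conditional law of $\sum_iu_i\varepsilon_i$ tends to $N(0,1)$ along every sequence of designs in $\Omega_n$, and hence uniformly over such designs. The unconditional law therefore has the same limit. By (\ref{bias}), the standardized bias is $O_P((n/K^3)^{1/2})=o_P(1)$. The Cram\'er--Wold device finishes the proof. $\Box$

\pf{Corollary \ref{center}}
By (\ref{conserve}), the sample means of $\hat f_1$ and $\hat f_2$ are $\bar y$ and $0$. The first claim then follows from Proposition \ref{limit}. Next, $E[\bar y]=O_P(n^{-1/2})$ and $V[\bar y]=O(n^{-1})$, while
$$
{\rm Cov}(\hat{\vec b},\bar y)=\frac1nA^{-1}\frac Kn\sum_{i=1}^n\sigma_i^2\vec z_i
$$
has entries $O(n^{-1})$ by Lemma \ref{design}(b). So Theorem \ref{mv} and (\ref{bias}) are unaffected by subtracting $\bar y$. The weights $w_{i1}$ change by $1/n$, so the proof of Theorem \ref{clt} applies as it stands. $\Box$

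\end{document}
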